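# A Corrected Feedback Capacity Theorem for the $(d,\infty)$-RLL Input-Constrained Binary Erasure Channel, with an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the binary erasure channel with erasure probability $\epsilon$, noiseless feedback, and a $(d,\infty)$-runlength limited input constraint. Rameshwar and Kashyap (2022) stated that its capacity is the maximum of an explicit function on a simplex, and that zero-error coding achieves it. We show that the formula is false in general: it strictly exceeds the capacity whenever $d\ge3$ and $0<\epsilon\le1/4$. We then give an elementary proof of everything in the theorem that is true. For all $d$ and $\epsilon$, the formula is an upper bound, and variable-length zero-error coding achieves the capacity. For $d\ge1$ and $0<\epsilon<1$, the bound is tight exactly when its maximizer satisfies a single inequality. In particular, the formula holds for every $\epsilon$ if $d\le2$, and for each $d$ if $\epsilon$ is close enough to $1$.

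## I. Introduction

Runlength constraints keep unreliable patterns out of recorded data. The $(d,\infty)$-runlength limited (RLL) constraint allows at most one $1$ in any $d+1$ consecutive positions. We consider such inputs on a binary erasure channel (BEC) whose encoder sees all past outputs.

Sabag, Permuter and Kashyap [1] found the feedback capacity for $d=1$. Peled, Sabag and Permuter [2] solved the $(0,k)$-RLL case and gave an upper bound for the $(2,\infty)$ constraint. Rameshwar and Kashyap [3] obtained bounds for all $d$, which settle $d=2$ for small $\epsilon$. They later stated [4, Theorem III.1] that, for all $d$ and $\epsilon$,

$$
C^{\mathrm{fb}}_{(d,\infty)}(\epsilon)=\max_{\substack{\delta_0,\dots,\delta_d\ge0\\ \sum_i\delta_i\le1}}\ \frac{(1-\epsilon)\sum_{i=0}^d\epsilon^ih_b(\delta_i)}{\sum_{i=0}^d\epsilon^i+d(1-\epsilon)\sum_{i=0}^d\epsilon^i\delta_i},\tag{1}
$$

and that a zero-error scheme achieves this rate. Their converse applies the $Q$-graph bound of Sabag, Permuter and Pfister [5].

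Our aim was a simpler proof of that theorem. **It cannot be proved at full strength, because (1) is false**, for example at $d=3$ and $\epsilon=1/4$. The coding scheme of [4] restarts when a $0$ is received, although an earlier, erased $1$ may still restrict the input. We show that in this example no other scheme attains (1) either. We know of no earlier correction.

In place of (1), we prove a necessary and sufficient condition for it to hold. The proof cuts the output into short rounds and expresses the distance from the right side of (1) as a sum of nonnegative losses, one per round. This gives the upper bound immediately, and reduces tightness to whether all the losses can vanish together. The tools are Fano's inequality, the weak law of large numbers and elementary convexity. We need no $Q$-graph bound, finite-state channel coding theorem or stationary distribution.

Several ingredients come from earlier work. Our rounds follow the state machine of [4], which for $d=2$ appears in [2]. Coding by shrinking a list of messages is used in [1], [2], [4], and much earlier by Ahlswede [6]. The posterior computation in Lemma IV.2 and the input rule in Lemma IV.5 extend those given in [3, Section IV-B] for equal $\delta_i$. Random encoding strategies [7] and the linearization of a ratio [8] are standard devices.

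Section II sets up the problem, and Section III states the results. Section IV contains the coding scheme and the proof of the main theorem. Section V concludes, and Appendix A tests the tightness condition on explicit parameter ranges.

## II. Notation and Preliminaries

### A. Notation

Logarithms are binary, $h_b$ is the binary entropy function, $\bar\epsilon=1-\epsilon$, and $0^0=1$. We write $Y^n=(Y_1,\dots,Y_n)$. The concatenation of strings $y$ and $w$ is $yw$, and $?^i$ is a string of $i$ erasures.

### B. Problem Definition

At time $t$, the input $X_t\in\{0,1\}$ is erased with probability $\epsilon$, independently of the message, of $X_t$ and of the past. The output $Y_t$ is then $?$, and otherwise it is $X_t$.

**Definition II.1.** A *strategy* of length $n$ is a sequence of maps $f_t:\{0,?,1\}^{t-1}\to\{0,1\}$, $1\le t\le n$, whose values along every output sequence obey the $(d,\infty)$-RLL constraint. A *feedback code* consists of a strategy for each of a set of equiprobable messages, and a decoder. The *feedback capacity* $C=C^{\mathrm{fb}}_{(d,\infty)}(\epsilon)$ is the supremum of the rates at which the average error probability can tend to $0$ as $n\to\infty$.

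As in [1], [2], [4], a *zero-error scheme* has variable length. Its decoder stops at a time $\tau$ determined by the outputs, and is always correct. With $K$ messages, its rate is $(\log K)/\mathbb E\tau$. We say that zero-error coding achieves $C$ if every smaller rate is reached for all large $K$.

### C. Policies and Rounds

A *policy* is a randomized encoder that carries no message. It chooses each input from the past and from private randomness, and always obeys the constraint. If the randomness is drawn in advance, its first $n$ steps form a random strategy $F$. Conversely, a feedback code with its random message, followed by $0$s, is a policy.

Given a policy, let $p(y)$ be the conditional probability that the next input is $1$ when the outputs so far are $y$. Put $p(y)=0$ if $y$ has probability zero. The next output has entropy $h_b(\epsilon)+\bar\epsilon h_b(p(y))$ given $y$, and entropy $h_b(\epsilon)$ given $y$ and $F$. By the chain rule,

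$$
I_n:=I(F;Y^n)=\sum_{t=1}^n\mathbb E\big[\bar\epsilon\,h_b(p(Y^{t-1}))\big].\tag{2}
$$

**Definition II.2.** Cut the output sequence, from the left, into *rounds* of the following forms, where $0\le i\le d$:

$$
?^i0,\qquad ?^i1\text{ followed by }d\text{ further symbols},\qquad ?^{d+1}.
$$

A position has *phase* $i$ if the part of its round before it is $?^i$. The $d$ positions after a received $1$ are *idle*. If round $j$ begins after the outputs $y$, its *profile* is

$$
\vec\delta^{(j)}=\big(p(y),\,p(y?),\,\dots,\,p(y?^d)\big).
$$

A round has length at most $2d+1$, and the input at an idle position must be $0$.

## III. Main Results

### A. Capacity With Feedback

Let $\Delta_d=\{\vec\delta\in[0,1]^{d+1}:\sum_{i=0}^d\delta_i\le1\}$, and put

$$
N(\vec\delta)=\bar\epsilon\sum_{i=0}^d\epsilon^ih_b(\delta_i),\qquad
D(\vec\delta)=\sum_{i=0}^d\epsilon^i(1+d\bar\epsilon\delta_i).
$$

Let $R=N/D$ and $R^*=\max_{\Delta_d}R$, so that (1) reads $C=R^*$.

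**Theorem III.1.** *Let $d\ge0$ and $\epsilon\in[0,1]$.*

*(a) We have $C\le R^*$, and zero-error coding achieves $C$.*

*(b) If $d=0$ or $\epsilon\in\{0,1\}$, then $C=R^*$.*

*(c) If $d\ge1$ and $0<\epsilon<1$, then $R$ has a unique maximizer $\vec\delta^*$ in $\Delta_d$, and $C=R^*$ if and only if*

$$
\delta_0^*\,(1-\delta_{d-1}^*)\le\delta_d^*.\tag{3}
$$

Section IV proves the theorem. The next proposition, proved in Appendix A, decides (3) on explicit ranges.

**Proposition III.1.** *Let $d\ge1$ and $0<\epsilon<1$. Condition (3) holds if $d\le2$, or if $(d+1)^{\epsilon^d}\ge d$. It fails if $d\ge3$ and*

$$
\Big(\frac d{d-1}\Big)^{1+1/\bar\epsilon}<d-\frac1d.\tag{4}
$$

**Corollary III.1.** *Formula (1) holds for all $\epsilon$ when $d\le2$, and for each $d$ when $\epsilon$ is close enough to $1$. It is false whenever $d\ge3$ and $0<\epsilon\le1/4$. For each fixed $\epsilon\in(0,1)$, it is false for all large $d$.*

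*Proof.* The first sentence follows directly from the theorem and the proposition. If $d\ge3$ and $\epsilon\le1/4$, the left side of (4) is at most $(3/2)^{7/3}$, and the right side is at least $8/3$. Since $(3/2)^7<18<(8/3)^3$, inequality (4) holds. For fixed $\epsilon$ and $d\to\infty$, the two sides of (4) tend to $1$ and $\infty$. ∎

*Remark.* The error in [4] is the assertion that its scheme obeys the constraint. In the notation of that paper, take the message at the point $0$, and let the first two outputs be $?,0$. The labellings used are $\mathcal L_0,\mathcal L_1,\mathcal L_0$, so the inputs are $1,0,1$. This is forbidden for every $d\ge2$. Thus achievability needs a new argument even for $d=2$.

## IV. Optimal Feedback Coding Scheme

If $\epsilon=1$, then $C=R^*=0$ and there is nothing to prove. Assume from now on that $\epsilon<1$. We first turn policies into deterministic zero-error schemes.

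**Lemma IV.1.** *We have $C=\limsup_{n\to\infty}\frac1n\sup I_n$, where the supremum is over policies. Moreover, zero-error coding achieves $C$.*

*Proof.* Call the limit superior $L$. A code with message $M$ has $I(M;Y^n)=I_n$, so Fano's inequality gives $C\le L$.

Let $0<r<L$, and choose $n$ and a random strategy $F$ with $I(F;Y^n)>r(n+d)$. There are finitely many strategies of length $n$, and mutual information is continuous in the law of $F$. Rounding this law to multiples of $1/k$ therefore gives a $k_0\ge2$ with the following property. For every $k\ge k_0$, strategies can be assigned to $k$ equiprobable messages so that $I(M;Y^n)\ge r(n+d)$.

The two terminals keep a common list, which initially contains all $K$ messages.

1. While the list has size $k\ge k_0$, assign strategies to its members as above. The encoder sends a *block*: it runs the strategy of the true message and then sends $d$ zeros. Both terminals delete each message whose strategy disagrees with an unerased output.
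2. Once the list has size below $k_0$, the encoder sends the index of the true message in the list, using $\lceil\log k_0\rceil$ bits. Each bit is repeated until it is received, with $d$ zeros after every attempt.

This scheme obeys the constraint and never errs.

All surviving messages give the observed outputs the same likelihood, namely the probability of the erasure pattern. So the message stays uniform on the list. The conditional expected decrease of the logarithm of the list size in a block is thus that block's mutual information, which is at least $r(n+d)$. The total decrease is at most $\log K$. Hence the expected number of blocks is at most $(\log K)/(r(n+d))$, and

$$
\mathbb E\tau\le\frac{\log K}{r}+\frac{(d+1)\lceil\log k_0\rceil}{\bar\epsilon}.
$$

Every rate below $r$ is therefore reached with zero error for large $K$.

For a code of fixed length $n'$, send $\lfloor n'/(\mathbb E\tau+1)\rfloor$ independent messages in succession, truncating or padding with zeros to length $n'$. By the weak law of large numbers, all of them are delivered with probability tending to $1$. Thus $C\ge(\log K)/(\mathbb E\tau+1)$. Let $K\to\infty$ and then $r\to L$. ∎

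The next lemma describes what the input constraint requires of $p$.

**Lemma IV.2.** *Fix a policy and an output string $yw$ of positive probability, where $w=w_0\cdots w_{\ell-1}\in\{0,?\}^\ell$ and $\ell\le d$. For $0\le s\le\ell$, put*

$$
p_s=p(yw_0\cdots w_{s-1}),\qquad v_s=\prod_{u<s:\ w_u=0}(1-p_u)>0.
$$

*Let $a_s$ be the probability, given the outputs $yw_0\cdots w_{s-1}$, that the $s$ inputs after $y$ are all $0$. Then*

$$
v_\ell a_\ell=1-\sum_{s<\ell}v_sp_s,\tag{5}
$$

*and consequently*

$$
\sum_{s\le\ell}v_sp_s\le1.\tag{6}
$$

*Proof.* Number the positions after $y$ from $0$. A $1$ at position $s\le d$ requires the $s$ inputs before it to be $0$. Hence $p_s\le a_s$, and the inputs at positions $0,\dots,s$ are all $0$ with conditional probability $a_s-p_s$. Observing an erasure leaves this probability unchanged, while observing a $0$ divides it by $1-p_s$. In both cases,

$$
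v_{s+1}a_{s+1}=v_sa_s-v_sp_s.
$$

Summing from $v_0a_0=1$ gives (5). Then $p_\ell\le a_\ell$ gives (6). ∎

Every profile lies in $\Delta_d$. For $\epsilon>0$, this is (6) with $w={?^d}$. For $\epsilon=0$, only the first coordinate of a profile can be nonzero. Define the *loss*

$$
\sigma(\vec\delta)=R^*D(\vec\delta)-N(\vec\delta).
$$

It is nonnegative on $\Delta_d$, and vanishes exactly at the maximizers of $R$. The usual renewal-reward bookkeeping now gives the rate of any policy.

**Lemma IV.3.** *Let $\nu$ be the number of rounds that begin at or before time $n$. For every policy,*

$$
\Big|\,nR^*-I_n-\mathbb E\sum_{j=1}^{\nu}\sigma(\vec\delta^{(j)})\Big|\le2d.
$$

*Proof.* Put $G_t=R^*-\bar\epsilon h_b(p(Y^{t-1}))$. Then $|G_t|\le1$, and $\mathbb E\sum_{t\le n}G_t=nR^*-I_n$ by (2).

Condition on the outputs before round $j$. They determine its profile $\vec\delta$, and whether $j\le\nu$. The round reaches phase $i$ with probability $\epsilon^i$, and it has $d$ idle positions with probability $\bar\epsilon\sum_i\epsilon^i\delta_i$. So its expected length is $D(\vec\delta)$. Since $p=\delta_i$ in phase $i$ and $p=0$ at idle positions, the expected sum of $G_t$ over the round is $\sigma(\vec\delta)$.

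Summing over $j$ gives

$$
\mathbb E\sum_{j\le\nu}\sigma(\vec\delta^{(j)})=\mathbb E\sum_{t\le T}G_t,
$$

where $T$ is the last position of round $\nu$. The lemma follows because $n\le T\le n+2d$. ∎

As $\sigma\ge0$, we obtain $I_n\le nR^*+2d$. With Lemma IV.1, this proves Theorem III.1(a).

The same two lemmas show that $C=R^*$ if some policy has zero loss in every round. When $d=0$ or $\epsilon=0$, the function $R$ depends only on $\delta_0$, only phase $0$ occurs, and a $1$ is always allowed in that phase. Sending it with a maximizing probability $\delta_0$ gives zero loss, which proves part (b).

For part (c), assume for the rest of this section that $d\ge1$ and $0<\epsilon<1$. We first locate the maximizer, by a calculation similar to that in [4, Appendix A].

**Lemma IV.4.** *The maximizer $\vec\delta^*$ is unique, and there is a $\mu\ge0$ such that*

$$
\log\frac{1-\delta_i^*}{\delta_i^*}=dR^*+\mu\epsilon^{-i},\qquad0\le i\le d.\tag{7}
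$$

*In particular, $\frac12\ge\delta_0^*\ge\dots\ge\delta_d^*>0$. If (3) fails, then $\sum_i\delta_i^*=1$.*

*Proof.* The maximizers of $R$ are the minimizers of the strictly convex function $\sigma$, so there is exactly one. No coordinate of it is $0$ or $1$: since $h_b$ has infinite slope at those points, a small step towards the interior of $\Delta_d$ would lower $\sigma$.

So only the constraint $\sum_i\delta_i\le1$ can be active. Write its Lagrange multiplier as $\bar\epsilon\mu\ge0$. Then

$$
\bar\epsilon\mu=-\frac{\partial\sigma}{\partial\delta_i}(\vec\delta^*)=\bar\epsilon\epsilon^i\Big(\log\frac{1-\delta_i^*}{\delta_i^*}-dR^*\Big),
$$

which is (7). If $\sum_i\delta_i^*<1$, then $\mu=0$. All coordinates are then equal, and (3) holds. ∎

**Lemma IV.5.** *If (3) holds, then some policy has profile $\vec\delta^*$ in every round. Hence $C=R^*$.*

*Proof.* We construct the policy one step at a time, so that $p=\delta_i^*$ at every position of phase $i$. At idle positions it sends $0$.

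Suppose that the outputs so far have positive probability and that the next position has phase $i$. Let $a$ be the conditional probability that a $1$ is allowed there. When a $1$ is allowed, the policy sends it with probability $\delta_i^*/a$. This gives $p=\delta_i^*$, provided that $a\ge\delta_i^*$. It remains to check this inequality.

Write the outputs so far as $yw$, where $w$ is the longest suffix that has length $\ell\le d$ and contains no idle position. A received $1$ is followed by an idle position, so $w\in\{0,?\}^\ell$. If $\ell<d$, then $y$ is empty or ends with $d$ idle positions, whose inputs are $0$. In all cases, therefore, $a=a_\ell$ in the notation of Lemma IV.2. Identity (5) involves only steps already constructed. By that identity, it suffices to verify (6) with $p_\ell:=\delta_i^*$.

Let $b$ be the phase of the first position after $y$, and read the subscripts of $\delta^*$ modulo $d+1$. We claim that

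$$
v_sp_s\le\delta^*_{b+s},\qquad0\le s\le\ell.
$$

The phase advances by one modulo $d+1$ after an erasure, and also after a $0$ in phase $d$. So if $w_0\cdots w_{s-1}$ has no $0$ in a phase below $d$, then $p_s=\delta^*_{b+s}$, and the claim follows from $v_s\le1$. If it has such a $0$, then $v_s\le1-\delta^*_{d-1}$ and $p_s\le\delta_0^*$, by the ordering in Lemma IV.4. Condition (3) then gives $v_sp_s\le\delta_d^*\le\delta^*_{b+s}$.

The subscripts $b,\dots,b+\ell$ are distinct modulo $d+1$. Summing the claim therefore gives (6). ∎

Finally, we show that without (3), two consecutive rounds always incur a loss on average.

**Lemma IV.6.** *If (3) fails, then $C<R^*$.*

*Proof.* Let $\mathcal K$ be the compact set of pairs $(\vec\alpha,\vec\beta)\in\Delta_d\times\Delta_d$ such that

$$
\alpha_0+\dots+\alpha_{d-1}+(1-\alpha_{d-1})\beta_0\le1.
$$

Since (3) fails and $\sum_i\delta_i^*=1$, the pair $(\vec\delta^*,\vec\delta^*)$ is not in $\mathcal K$. On $\Delta_d\times\Delta_d$, the continuous nonnegative function

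$$
g(\vec\alpha,\vec\beta)=\sigma(\vec\alpha)+\epsilon^{d-1}\bar\epsilon\,(1-\alpha_{d-1})\,\sigma(\vec\beta)
$$

vanishes only at that pair, because $\vec\delta^*$ is the only zero of $\sigma$ and $\delta^*_{d-1}<1$. Hence $\gamma:=\min_{\mathcal K}g>0$.

Take any policy, and condition on the outputs $y$ before round $j$. Let $\vec\alpha$ be the profile of this round. The round equals $w={?^{d-1}0}$ with probability $\epsilon^{d-1}\bar\epsilon(1-\alpha_{d-1})$. Let $\vec\beta$ be the profile of the round that follows $yw$, with $\vec\beta=\vec0$ if this probability is zero. Then $(\vec\alpha,\vec\beta)\in\mathcal K$: this is (6) if the probability is positive, and is immediate otherwise. As $\sigma\ge0$,

$$
\mathbb E\big[\sigma(\vec\delta^{(j)})+\sigma(\vec\delta^{(j+1)})\,\big|\,y\big]\ge g(\vec\alpha,\vec\beta)\ge\gamma.
$$

The first $2\lfloor n/(4d+2)\rfloor$ rounds always begin by time $n$. Grouping them in pairs and using Lemma IV.3, we get

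$$
I_n\le nR^*+2d-\gamma\Big\lfloor\frac n{4d+2}\Big\rfloor.
$$

The constant $\gamma$ does not depend on the policy, so Lemma IV.1 gives $C\le R^*-\gamma/(4d+2)$. ∎

Lemmas IV.4–IV.6 establish part (c), and the proof of Theorem III.1 is complete.

## V. Conclusion

Accounting for information round by round shows that the expression of [4] always bounds the feedback capacity from above. For $d\ge1$ and $0<\epsilon<1$, it equals the capacity exactly when (3) holds. The zero-error assertion of [4] remains true for all parameters, once it is applied to the actual capacity.

Where (3) fails, we have only the limiting expression of Lemma IV.1 and a strict upper bound. Whether the capacity is then given by a finite-dimensional optimization is left open.

## Appendix A: Proof of Proposition III.1

Write $\delta_i$ for $\delta_i^*$, and put $z_i=(1-\delta_i)/\delta_i$. By (7), $\log z_i=dR^*+\mu\epsilon^{-i}$. In the first two cases below, Lemma IV.4 lets us assume that $\sum_i\delta_i=1$.

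**The case $(d+1)^{\epsilon^d}\ge d$.** This case includes $d=1$. Put $c=\epsilon^{-d}>1$, so that $d^c\le d+1$. Since $\frac1{d+1}\le\delta_0\le\frac12$, we have $1\le z_0\le d$. Also $z_d\le z_0^c$, by (7). The function $z^c-z$ increases for $z\ge1$, so $z_d-z_0\le d^c-d\le1$. Thus $z_{d-1}\le z_d\le1+z_0$, and

$$
\frac1{\delta_0(1-\delta_{d-1})}=(1+z_0)\Big(1+\frac1{z_{d-1}}\Big)\ge2+z_0\ge1+z_d=\frac1{\delta_d}.
$$

This is (3).

**The case $d=2$.** The function $\log\frac{1-x}x$ is convex on $(0,\frac12]$ and equals $1$ at $x=\frac13$. By Jensen's inequality, the mean of the three numbers $\log z_i$ is at least $1$. Equivalently,

$$
\mu\ge\theta(1-2R^*),\qquad\text{where }\theta=\frac{3\epsilon^2}{1+\epsilon+\epsilon^2}\le1.
$$

Moreover, $2R^*\ge2R(\frac13,\frac13,\frac13)\ge\frac65h_b(\frac13)\bar\epsilon\ge\bar\epsilon$, because $h_b(\frac13)>0.9$. Therefore

$$
1-\log z_0\le(1-\theta)(1-2R^*)\le(1-\theta)\epsilon=\epsilon\bar\epsilon\cdot\frac{1+2\epsilon}{1+\epsilon+\epsilon^2}\le\frac14\cdot\frac65,
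$$

where the last step uses $6\epsilon^2-4\epsilon+1>0$. So $z_0\ge2^{0.7}>1.62$, which implies $z_0^2\ge z_0+1$. This says that $\delta_0\le(1-\delta_0)^2$. Hence

$$
\delta_0\le(1-\delta_0)(1-\delta_1)=\delta_2+\delta_0\delta_1,
$$

which is (3).

**The case $d\ge3$.** We assume (3) and show that (4) is false. Put $x=\delta_{d-1}$ and $z=z_{d-1}$. By (3) and $x\le\delta_0$, the smallest coordinate $\delta_d$ is at least $\delta_0(1-\delta_0)$ and at least $x(1-x)$. The coordinates are nonincreasing and have sum at most $1$, so

$$
\delta_0+d\delta_0(1-\delta_0)\le1,\qquad dx+x(1-x)\le1.
$$

These inequalities simplify to

$$
d\delta_0\le1,\qquad(d-1)x\le(1-x)^2.\tag{8}
$$

The second one reads $z\ge(d-1)(1+1/z)$. Whether $z\le d$ or $z>d$, it follows that

$$
z\ge d-\frac1d.\tag{9}
$$

We now bound $\log z-dR^*$ from both sides. From $\delta_d\ge x(1-x)$ and (8),

$$
\frac{z_d}z\le1+\frac x{(1-x)^2}\le\frac d{d-1}.
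$$

Together with (7), this gives

$$
\log z-dR^*=\frac\epsilon{\bar\epsilon}\log\frac{z_d}z\le\frac\epsilon{\bar\epsilon}\log\frac d{d-1}.\tag{10}
$$

For the lower bound, note that (9) implies $(1+1/z)^d\le z$. For $d=3$, this follows from $(11/8)^3<8/3$. For $d\ge4$, we have $z\ge15d/16$, so $(1+1/z)^d\le e^{16/15}<3<z$. The tangent to $h_b$ at $x$ therefore gives, for all $u\in[0,1]$,

$$
d\,h_b(u)\le d\log(1+1/z)+du\log z\le(1+du)\log z.
$$

Put $m=\sum_i\epsilon^i\delta_i/\sum_i\epsilon^i$, so that $dm\le1$ by (8). Applying the last display to each term of $N(\vec\delta^*)$, we obtain

$$
dR^*\le\frac{\bar\epsilon(1+dm)}{1+\bar\epsilon dm}\log z\le\frac{2\bar\epsilon}{1+\bar\epsilon}\log z.
$$

Thus $\log z-dR^*\ge\frac\epsilon{1+\bar\epsilon}\log z$. Combining this with (9) and (10) yields

$$
d-\frac1d\le z\le\Big(\frac d{d-1}\Big)^{1+1/\bar\epsilon},
$$

so (4) is false. ∎
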